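\documentclass[final,leqno]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bmu}{{\boldsymbol \mu}}
\newcommand{\bz}{{\boldsymbol \zeta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of Feasible-Side Global Convergence for the Project-and-Filter Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bunin, Fran\c cois, and Bonvin that their project-and-filter method reaches an approximate Fritz John point in finitely many feasible, cost-decreasing steps. The proof closes a gap in the original and bounds the Fritz John error explicitly. We also recover and improve their bound on the number of experiments.
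\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SHORT PROOF OF FEASIBLE-SIDE GLOBAL CONVERGENCE}{A SHORT PROOF OF FEASIBLE-SIDE GLOBAL CONVERGENCE}

\section{The Problem and the Convergence Guarantee}

We study problems of the form
\begin{equation}\label{eq:prob}
\begin{array}{rl}
\mathop{\rm minimize}\limits_{\bu} & g_0(\bu) \\
{\rm subject\ to} & g_j(\bu) \leq 0, \quad j = 1,\dots,m, \\
& \bu \in \cI = \{ \bu \in \mathbb{R}^n : \bu^L \preceq \bu \preceq \bu^U \},
\end{array}
\end{equation}
where $\preceq$ is the componentwise order. The cost $g_0$ and the constraints indexed by a set $\cP \subseteq \{1,\dots,m\}$ are \emph{experimental}: each evaluation takes an experiment, and no experiment may be run at an infeasible point. The other constraints are \emph{numerical} and can be evaluated freely. Our assumptions are those of Bunin, Fran\c cois, and Bonvin \cite{BFB14}, who write $\phi_p$ for $g_0$:

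\begin{itemize}
\item[] {\bf A1}: $g_0,\dots,g_m$ are of class $C^2$ on a neighborhood of $\cI$.
\item[] {\bf A2}: The starting point $\bu_0$ is feasible, and $g_j(\bu_0) < 0$ for all $j \in \cP$.
\end{itemize}

The main result of \cite{BFB14}, completed in Theorem 5.10 there, concerns their \emph{project-and-filter} method and makes three claims:

\begin{itemize}
\item Every iterate is feasible, and every step strictly decreases the cost.
\item The method stops at a point $\bu_\infty$ after finitely many steps.
\item The Fritz John (FJ) error of $\bu_\infty$ tends to zero with the method's parameters.
\end{itemize}

Our contribution is a simpler proof of all three, based on two observations. First, an infinite run would have steps tending to zero. Short steps do not bring a nearly active constraint closer to activity, so nothing would force the steps to be that short. Second, the method stops when a system of linear inequalities has no solution in $\cI$, and the least-squares residuals of this system are the required FJ multipliers. The only tools used are Taylor's theorem and compactness.

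Section \ref{sec:review} discusses earlier work and Section \ref{sec:method} defines the method. The whole proof is in Section \ref{sec:proof}. Section \ref{sec:count} adds an explicit count of the steps, which contains the companion bound \cite[Theorem 5.9]{BFB14} in corrected form. Section \ref{sec:example} gives an example, and some remarks close the paper.

\section{Earlier Proofs and Related Guarantees}
\label{sec:review}

We separate work on the project-and-filter method from work on other algorithms.

\subsection{The Project-and-Filter Method}

The proof in \cite{BFB14} begins with a uniform lower bound on the step size, whose main part is an analysis of eight scenarios for each experimental constraint. Finite termination follows from that bound. At the final point, the bound constraints are split into active and inactive ones, the inactive ones are removed by a scaling argument, and Gale's theorem of the alternative supplies the multipliers. The removal requires the parameters to be small relative to a threshold that depends on $\bu_\infty$, while $\bu_\infty$ itself depends on the parameters. Section \ref{sec:example} shows that this step can fail. The precursor \cite{BFB13} also relies on a step-size bound and Gale's theorem, and makes an extra assumption on the constraint gradients. We know of no other proof for this method.

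We keep the elementary one-step estimates of \cite{BFB13,BFB14}, including the fact that a short step cannot increase a nearly active constraint, and reprove them in Section \ref{sec:onestep}. The scenario analysis, the treatment of active bounds, and Gale's theorem are not needed. The two devices that replace them are classical in other settings. Deriving a contradiction from vanishing step sizes is standard for line searches \cite[Section 1.2]{Bertsekas}. Reading multipliers off the residuals of a quadratic penalty is the idea of McShane's proof of the multiplier rule \cite{McShane} and of least-squares proofs of Farkas' lemma such as \cite{Dax}.

\subsection{Other Algorithms}

Directions of descent for both the cost and the nearly active constraints go back to Zoutendijk \cite{Zoutendijk}. Feasible-side convergence has since been obtained with convex upper-bounding models \cite{Marchetti} and with logarithmic barriers \cite{Usmanova}. The closest later algorithm that we know is that of Guo \emph{et al.} \cite{Guo}. It uses similarly tightened linear constraints, but eventually switches to a prescribed step length, and its stationarity result assumes a constraint qualification. Li and Milz \cite{LiMilz} prove an $O(\varepsilon^{-2})$ iteration bound for an FJ residual in a method of Topkis--Veinott type. These results concern different directions and step rules and do not cover the method studied here.

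\section{The Projection and the Filter}
\label{sec:method}

Fix constants $\kappa_{ji}$ for $j \geq 1$ and $M_{j,ii'}$ for $j \geq 0$ such that, everywhere on $\cI$,
\begin{equation}\label{eq:lip}
|\partial_i g_j| < \kappa_{ji}, \qquad |\partial_i \partial_{i'} g_j| < M_{j,ii'},
\end{equation}
and write
\[
\ell_j(\bd) = \sum_i \kappa_{ji} |d_i|, \qquad q_j(\bd) = \sum_{i,i'} M_{j,ii'} |d_i d_{i'}|.
\]
Given positive \emph{projection parameters} $\epsilon_1,\dots,\epsilon_m$ and $\delta_0,\dots,\delta_m$, let
\begin{align*}
\cA(\bu) &= \{0\} \cup \{ j \geq 1 : g_j(\bu) \geq -\epsilon_j \}, \\
\cS(\bu) &= \{ \bv \in \cI : \nabla g_j(\bu)^T (\bv - \bu) \leq -\delta_j \ \text{ for all } j \in \cA(\bu) \}.
\end{align*}

If $\cS(\bu_k)$ is empty, the method stops and we set $\bu_\infty = \bu_k$. Otherwise it takes a \emph{step}. An arbitrary target is projected onto $\cS(\bu_k)$, giving a point $\bu_k + \bd_k$, and
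\[
\bu_{k+1} = \bu_k + K_k \bd_k .
\]
Here the \emph{filter gain} $K_k$ is the largest $t \in [0,1]$ satisfying
\begin{align}
g_j(\bu_k) + t\, \ell_j(\bd_k) &\leq 0 \qquad (j \in \cP), \label{eq:F1} \\
g_j(\bu_k + t \bd_k) &\leq 0 \qquad (j \geq 1,\ j \notin \cP), \label{eq:F2} \\
\nabla g_0(\bu_k)^T \bd_k + \tfrac{t}{2}\, q_0(\bd_k) &\leq 0. \label{eq:F3}
\end{align}
For feasible $\bu_k$ these conditions define a closed set containing $t = 0$, so $K_k$ exists. Of the projection we use only that $\bu_k + \bd_k \in \cS(\bu_k)$.

\section{Proof of the Convergence Guarantee}
\label{sec:proof}

Assumptions A1 and A2 are in force from now on. We first examine a single step, then show that the steps come to an end, and finally bound the FJ error where they do.

\subsection{Guarantees for a Single Step}
\label{sec:onestep}

The following constants enter only the analysis.

\begin{definition}[Growth bounds and strictness coefficients]
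Set $L_j = \ell_j(\bu^U - \bu^L)$ and $Q_j = q_j(\bu^U - \bu^L)$. Let $\gamma_0,\dots,\gamma_m \in [0,1)$ be such that, on $\cI$,
\[
|\partial_i \partial_{i'} g_0| \leq \gamma_0 M_{0,ii'}, \qquad |\partial_i g_j| \leq \gamma_j \kappa_{ji} \quad (j \geq 1).
\]
\end{definition}

Such $\gamma_j$ exist because (\ref{eq:lip}) is strict and $\cI$ is compact. At any step $\bd_k \neq {\bf 0}$, so $0 < \ell_j(\bd_k) \leq L_j$ and $0 < q_j(\bd_k) \leq Q_j$. For $t \in [0,1]$, Taylor's theorem gives
\begin{align}
g_j(\bu_k + t\bd_k) &\leq g_j(\bu_k) + \gamma_j t\, \ell_j(\bd_k) && (j \geq 1), \label{eq:lin} \\
g_j(\bu_k + t\bd_k) &\leq g_j(\bu_k) + t \left[ \nabla g_j(\bu_k)^T \bd_k + \tfrac{t}{2}\, q_j(\bd_k) \right] && (j \geq 0), \label{eq:quad}
\end{align}
and for $j = 0$ the bound (\ref{eq:quad}) also holds with $\gamma_0 q_0$ in place of $q_0$.

\begin{lemma}[Feasibility and descent]
\label{lem:feas}
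All iterates are feasible, and every step satisfies
\begin{align}
g_j(\bu_{k+1}) &\leq (1-\gamma_j)\, g_j(\bu_k) < 0 \qquad (j \in \cP), \label{eq:slack} \\
g_0(\bu_{k+1}) &\leq g_0(\bu_k) - (1-\gamma_0)\, \delta_0 K_k. \label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
We use induction, starting from A2. Inserting (\ref{eq:F1}) into (\ref{eq:lin}) at $t = K_k$ gives (\ref{eq:slack}). With (\ref{eq:F2}) and the convexity of $\cI$, this makes $\bu_{k+1}$ feasible. Inserting (\ref{eq:F3}) into the $\gamma_0$ version of (\ref{eq:quad}) bounds the change in cost by $(1-\gamma_0) K_k \nabla g_0(\bu_k)^T \bd_k$, and $\nabla g_0(\bu_k)^T \bd_k \leq -\delta_0$.
\end{proof}

\begin{lemma}[Behavior for small gains]
\label{lem:small}
Let $\tau_0 = 2\delta_0/Q_0$, and let $\tau_j = \min\{ 2\delta_j/Q_j,\ \epsilon_j/L_j \}$ for $j \geq 1$. At every step, for $j \geq 1$ and $0 \leq t \leq \min\{1,\tau_j\}$,
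\begin{equation}\label{eq:short}
g_j(\bu_k + t\bd_k) \leq \max \{ g_j(\bu_k),\ -(1-\gamma_j)\epsilon_j \}.
\end{equation}
Moreover, with $j = 0$ counted among the indices outside $\cP$,
\begin{equation}\label{eq:gain}
K_k \geq \min \left\{ 1,\ \min_{j \notin \cP} \tau_j,\ \min_{j \in \cP} \frac{-g_j(\bu_k)}{L_j} \right\} > 0.
\end{equation}
\end{lemma}

\begin{proof}
Let $j \geq 0$ and $0 \leq t \leq \min\{1,\tau_j\}$. If $j \in \cA(\bu_k)$, the bracket in (\ref{eq:quad}) is at most $-\delta_j + tQ_j/2 \leq 0$. This is (\ref{eq:F3}) when $j = 0$, and it gives (\ref{eq:short}) when $j \geq 1$. If $j \notin \cA(\bu_k)$, the right side of (\ref{eq:lin}) is at most $-\epsilon_j + \gamma_j \epsilon_j$, which again gives (\ref{eq:short}).

Now (\ref{eq:short}) implies (\ref{eq:F2}) for the index $j$, and $tL_j \leq -g_j(\bu_k)$ implies (\ref{eq:F1}). Hence the minimum in (\ref{eq:gain}) satisfies all three filter conditions. It is positive by A2 and (\ref{eq:slack}).
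\end{proof}

\subsection{Arrival at a Fixed Point}

By (\ref{eq:gain}), the gain can approach zero only if an experimental constraint approaches activity. By (\ref{eq:short}), small gains prevent exactly this.

\begin{theorem}[Finite termination]
\label{thm:finite}
The method stops after finitely many steps.
\end{theorem}

\begin{proof}
Suppose not. Since $g_0$ is bounded on $\cI$, (\ref{eq:descent}) gives $\sum_k K_k < \infty$. Thus $K_k \to 0$, and $K_k \leq \min_j \tau_j$ for all $k$ from some $k_0$ on. Applying (\ref{eq:short}) repeatedly, we get
\[
g_j(\bu_k) \leq \max\{ g_j(\bu_{k_0}),\ -(1-\gamma_j)\epsilon_j \} < 0 \qquad (j \in \cP,\ k \geq k_0).
\]
Then (\ref{eq:gain}) bounds $K_k$ away from zero, a contradiction.
\end{proof}

\subsection{Fritz John Error at the Fixed Point}

Fix a norm on the multiplier vectors $(\bmu,\bz^L,\bz^U) \in \mathbb{R}^{m+1} \times \mathbb{R}^n \times \mathbb{R}^n$. As in \cite{BFB14}, the \emph{FJ error} $\cE(\bu)$ is the minimum of
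\begin{equation}\label{eq:err}
\begin{split}
\Big\| \sum_{j=0}^m \mu_j \nabla g_j(\bu) - \bz^L + \bz^U \Big\|_2^2
&+ \sum_{j=1}^m \big( \mu_j g_j(\bu) \big)^2 \\
&+ \sum_{i=1}^n \Big[ \big( \zeta_i^L (u_i - u_i^L) \big)^2 + \big( \zeta_i^U (u_i^U - u_i) \big)^2 \Big]
\end{split}
\end{equation}
over nonnegative multiplier vectors of norm one. A feasible point is an FJ point exactly when $\cE(\bu) = 0$. Let $c$ be the largest absolute value of a coordinate of a unit vector, so that $c = 1$ for every $p$-norm.

\begin{theorem}[Feasible-side global convergence in the FJ-error sense]
\label{thm:main}
Assume A1 and A2. For any positive projection parameters and any targets, the project-and-filter method generates feasible iterates, strictly decreases the cost at each step, and stops after finitely many steps at a point $\bu_\infty$ with
\begin{equation}\label{eq:main}
\cE(\bu_\infty) \leq c^2 \bigg[ \sum_{j=1}^m \epsilon_j^2 + \Big( \sum_{j=0}^m \delta_j \Big)^2 \bigg].
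\end{equation}
In particular, $\cE(\bu_\infty) \to 0$ as the projection parameters tend to zero in any manner.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:feas} and \ref{lem:small} and Theorem \ref{thm:finite}, only (\ref{eq:main}) remains. Write $\bu = \bu_\infty$ and $[x]_+ = \max\{x,0\}$. Let $\bv$ minimize over $\cI$ the $C^1$ function
\[
F(\bv) = \frac12 \sum_{j \in \cA(\bu)} \big[ \nabla g_j(\bu)^T(\bv - \bu) + \delta_j \big]_+^2 .
\]
Take $\mu_j = [ \nabla g_j(\bu)^T(\bv - \bu) + \delta_j ]_+$ for $j \in \cA(\bu)$, and $\mu_j = 0$ otherwise. Since $\cS(\bu)$ is empty, $\bmu \neq {\bf 0}$. Put
\[
\bw = \nabla F(\bv) = \sum_j \mu_j \nabla g_j(\bu), \qquad \zeta_i^L = [w_i]_+, \qquad \zeta_i^U = [-w_i]_+ .
\]
With these multipliers the first term of (\ref{eq:err}) is zero. As $\bv$ minimizes $F$ on a box, $w_i > 0$ forces $v_i = u_i^L$, and $w_i < 0$ forces $v_i = u_i^U$. Therefore
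\begin{equation}\label{eq:compl}
\begin{split}
\sum_i \big[ \zeta_i^L (u_i - u_i^L) + \zeta_i^U (u_i^U - u_i) \big]
&= \bw^T(\bu - \bv) \\
&= \sum_j \mu_j (\delta_j - \mu_j) \leq \sum_j \mu_j \delta_j .
\end{split}
\end{equation}

Now scale $(\bmu,\bz^L,\bz^U)$ to norm one, so that every $\mu_j \leq c$. The first term of (\ref{eq:err}) stays zero, and the inequality between the two ends of (\ref{eq:compl}) is preserved. The second term is at most $c^2 \sum_j \epsilon_j^2$, because $\mu_j > 0$ with $j \geq 1$ implies $-\epsilon_j \leq g_j(\bu) \leq 0$. The third term is the sum of the squares of the nonnegative products on the left of (\ref{eq:compl}), so it is at most $(c \sum_j \delta_j)^2$.
\end{proof}

\section{An Explicit Bound on the Number of Experiments}
\label{sec:count}

Theorem \ref{thm:main} needs no count of the steps, but \cite{BFB14} provides one, and it too follows from Section \ref{sec:onestep}. The argument below condenses those of \cite[Theorems 5.6 and 5.9]{BFB14}. The new ingredient is the constant $C_j$, which improves the order of the bound.

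Assume that $\cI$ is not a single point, since otherwise no step is taken. For $j \in \cP$, put
\[
C_j = \max_i \sum_{i'} \frac{M_{j,ii'}}{\kappa_{ji}} (u^U_{i'} - u^L_{i'}), \quad
\rho_j = \min \Big\{ C_j, \frac{Q_j}{\delta_j} \Big\}, \quad
r_j = \min \Big\{ \epsilon_j, \frac{2\delta_j}{\rho_j} \Big\}.
\]
Let $h(t) = t(\delta_0 - \gamma_0 Q_0 t/2)$, and let $g_0^*$ be the optimal value of (\ref{eq:prob}).

\begin{theorem}[Minimal gain and maximal number of steps]
\label{thm:count}
Every gain satisfies
\[
K_k \geq \underline K := \min \left\{ 1,\ \min_{j \notin \cP} \tau_j,\ \min_{j \in \cP} \frac{\min\{ -g_j(\bu_0),\ (1-\gamma_j) r_j \}}{L_j} \right\},
\]
and the number $N$ of steps satisfies
\begin{equation}\label{eq:count}
N \leq \frac{g_0(\bu_0) - g_0^*}{\min\{ h(\underline K), h(\tau_0) \}} \leq \frac{g_0(\bu_0) - g_0^*}{(1-\gamma_0)\,\delta_0\, \underline K}.
\end{equation}
\end{theorem}

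\begin{proof}
Fix $j \in \cP$ and a step $k$. If $g_j(\bu_k) < -r_j$, then $g_j(\bu_{k+1}) \leq -(1-\gamma_j) r_j$ by (\ref{eq:slack}). Otherwise $j \in \cA(\bu_k)$, so $\ell_j(\bd_k) \geq |\nabla g_j(\bu_k)^T \bd_k| \geq \delta_j$ and hence $q_j(\bd_k) \leq (Q_j/\delta_j)\, \ell_j(\bd_k)$. Bounding $|d_{k,i'}|$ by $u^U_{i'} - u^L_{i'}$ also gives $q_j(\bd_k) \leq C_j \ell_j(\bd_k)$. By (\ref{eq:F1}),
\[
K_k q_j(\bd_k) \leq \rho_j K_k \ell_j(\bd_k) \leq \rho_j r_j \leq 2\delta_j ,
\]
so $g_j(\bu_{k+1}) \leq g_j(\bu_k)$ by (\ref{eq:quad}). The two cases show by induction that $-g_j(\bu_k) \geq \min\{ -g_j(\bu_0), (1-\gamma_j) r_j \}$, and (\ref{eq:gain}) yields $K_k \geq \underline K$.

A step with $K_k \leq \tau_0$ lowers the cost by at least $h(K_k)$, by the $\gamma_0$ version of (\ref{eq:quad}). A step with $K_k > \tau_0$ lowers it by at least $(1-\gamma_0)\delta_0\tau_0 = h(\tau_0)$, by (\ref{eq:descent}). On $[\underline K, \tau_0]$ the function $h$ is concave and $h(t) \geq (1-\gamma_0)\delta_0 t$. Every step thus lowers the cost by at least
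\[
\min_{[\underline K, \tau_0]} h = \min\{ h(\underline K), h(\tau_0) \} \geq (1-\gamma_0)\,\delta_0\, \underline K .
\]
Since the iterates are feasible, the total decrease is at most $g_0(\bu_0) - g_0^*$.
\end{proof}

Replacing $\rho_j$ by $Q_j/\delta_j$ can only lower $\underline K$ and weaken (\ref{eq:count}). After this replacement, $\underline K$ and the first bound in (\ref{eq:count}) are exactly those of \cite[Corollary 5.7 and Theorem 5.9]{BFB14}, except that our $\underline K$ is capped at $1$. The example below shows that the cap is necessary.

If all projection parameters equal $\eta$ and $\eta \downarrow 0$, then $r_j \geq \eta \min\{1, 2/C_j\}$, so $\underline K$ is at least a constant times $\eta$. The method therefore reaches $\cE(\bu_\infty) = O(\eta^2)$ in $O(\eta^{-2})$ steps. When experimental constraints are present, the count in \cite{BFB14} is of order $\eta^{-3}$.

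\section{An Example}
\label{sec:example}

Minimize $g_0(u) = u$ on $\cI = [0,1]$ with no other constraints. Take $u_0 = 1$, all targets equal to $1$, $M_{0,11} = 1/10$, $\gamma_0 = 0$, and $\delta_0 = \delta \in (0,1)$. Then $\cS(u) = [0, u - \delta]$, and every step has $d_k = -\delta$ and $K_k = 1$. The method stops after $N = \lfloor 1/\delta \rfloor$ steps at $u_\infty = 1 - N\delta$. This has three consequences.

\begin{itemize}
\item \emph{Inactive bounds cannot be discarded.} For $\delta = 2/(2s+1)$ with $s = 1,2,\dots$, we get $u_\infty = \delta/2$. Neither bound is active there, and without the bounds the inequality $v - u_\infty \leq -\delta$ is solvable. So the reduction used in the proof of \cite[Theorem 5.10]{BFB14} fails for arbitrarily small $\delta$. Our proof lets inactive bounds carry multipliers and controls their contribution by (\ref{eq:compl}).

\item \emph{The quadratic order in {\rm (\ref{eq:main})} is sharp.} At these same points, (\ref{eq:err}) is at least $(\delta/2)^2 [ (\mu_0 - \zeta^L + \zeta^U)^2 + (\zeta^L)^2 + (\zeta^U)^2 ]$. The form in brackets is positive definite, so $\cE(u_\infty)$ is at least a constant times $\delta^2$.

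\item \emph{The cap on $\underline K$ is needed.} For $\delta = 1/2$, the uncapped formulas would give $\underline K = 10$ and $N \leq 1/5$, whereas $N = 2$.
\end{itemize}

\section{Concluding Remarks}

The convergence theorem of \cite{BFB14} holds under its original assumptions, with an explicit error bound that does not depend on the functions, the box, the starting point, or the targets.

The same proof covers the adaptive scheme of \cite[Section 6]{BFB14}, which at each iteration tries a fixed, finite, decreasing list of parameter choices until the projection is feasible. Decreasing the parameters can only enlarge $\cS(\bu)$. Every projected target of that scheme thus lies in the set $\cS(\bu_k)$ of the last choice in the list, and the scheme stops exactly when this set is empty. Theorems \ref{thm:main} and \ref{thm:count} therefore apply with that last choice.

Like the original, the analysis assumes exact constraint values and gradients and valid constants in (\ref{eq:lip}). It does not address measurement noise.

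\end{document}
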